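# Sharp Memory Optimality of the Fixed-Replica Online Bootstrap for Deferred Contrasts, in High Dimension and High Precision

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online bootstrap with $B$ replicas stores $B+1$ vectors instead of a covariance matrix, and its Student intervals are longer than the oracle's. We determine whether any other use of the same memory can shorten them.

Consider $n$ Gaussian observations in $\mathbb R^d$ with mean in $[-1,1]^d$, coordinate variances at most one, and covariance eigenvalues at least $4^{-w}$. An arbitrary randomized algorithm compresses them to $S$ bits and is then given a contrast that does not depend on the data. Let $d$, $w$ and $n/d$ tend to infinity, with $S=d\{\frac12\log_2 n+(1+s)w\}$ for a fixed $s\in(B,B+1)$. We prove that the minimax expected length of a valid interval, measured in standard errors, converges to that of the Student interval with $B$ degrees of freedom. It diverges if $B=0$. Rounded bootstrap replicas attain the limit.

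For a fixed number $q$ of contrasts, the limiting minimax volume is finite exactly when $B\ge q$. The same replicas attain it, but for $q\ge2$ the usual $F$ ellipsoid does not. The argument also gives the exact leading-order space needed to sketch a quadratic form from this covariance class as $d,w\to\infty$.

## 1 INTRODUCTION

The online multiplier bootstrap runs randomly weighted copies of a stochastic approximation algorithm beside the original (Fang et al., 2018). Let $\bar\theta_n\in\mathbb R^d$ be the original average, let $\bar\theta_n^{(b)}$ be the replica averages, and put $T_n^{(b)}=\sqrt n(\bar\theta_n^{(b)}-\bar\theta_n)$. Inference with a fixed number $B$ of replicas rests on the limit

$$\big(\sqrt n(\bar\theta_n-\theta_\star),\,T_n^{(1)},\dots,T_n^{(B)}\big)\Longrightarrow N(0,V)^{\otimes(B+1)},\tag{1}$$

where $V$ is the sandwich covariance. Lam & Wang (2026) use this limit for averaged SGD. Anonymous (2027, Theorems 3.2–3.5) establishes it, under regularity and path-stability conditions, for recursions with momentum or dynamic preconditioning.

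The resulting summary has $(B+1)d$ entries. After the data are discarded, it gives a Student interval for any contrast, and an $F$ region for any $q\le B$ contrasts. Its intervals are too long when $B$ is small, and its $F$ regions do not exist when $q>B$.

These drawbacks could belong to the bootstrap, or they could be unavoidable at this memory. The same bits might instead hold a low-rank approximation of $V$, many coarsely rounded replicas, or a nonlinear code designed for the purpose. We show that none of these improves the worst case, even by a constant factor.

The setting is the Gaussian location problem, with standard deviations ranging over a factor $2^w$ and with $d,w,n/d\to\infty$. There are three results.

(i) **Intervals.** The minimax length is a staircase function of memory. After the bits for the point estimate, each further $dw$ bits buy one Student degree of freedom, and a fixed fraction of that amount buys nothing. The lower bound covers every summary, including those computed offline with knowledge of $V$. The online bootstrap attains it.

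(ii) **Regions.** The requirement $B\ge q$ holds for every method: with less memory, the worst-case volume relative to the oracle diverges. For $B\ge q$ we identify the minimax volume. It is attained by a Cholesky region that is strictly smaller than the $F$ ellipsoid when $q\ge2$.

(iii) **Other decisions.** For finite decision problems about the contrast covariance with continuous payoffs, a summary of $sdw$ bits with fixed $s<B+1$ is, in the worst case, no better than $B$ Gaussian replicas. In particular, the Gaussian Johnson–Lindenstrauss sketch of a quadratic form is optimal among all encodings, including its leading constant and its word length.

### 1.1 Related work

Fixed-replica Student calibration is due to Lam (2022). He & Lam (2024) prove optimality of this and related constructions within a class of intervals built from a given number of black-box runs. Our constraint counts bits and leaves the form of the procedure free. Quantitative accuracy of online replicas is studied by Sheshukova et al. (2026) and Butyrin et al. (2026), and inference from few replicas by Paul & Kuchibhotla (2026). Those results analyze specified resampling schemes.

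The closest lower bound is that of Andoni et al. (2016). They show that approximating a positive-semidefinite quadratic form within a factor $1\pm\epsilon$, for each fixed query, takes space of order $d/\epsilon^2$, up to constants and word length. Burr et al. (2018) find the sharp Johnson–Lindenstrauss constant among linear maps. Ordentlich & Polyanskiy (2024) determine the average-case rate–distortion tradeoff for Gaussian matrix products. Separating $B$ from $B+1$ degrees of freedom requires a worst-case bound for nonlinear encodings that loses no constant. Memory bounds for point estimation include Steinhardt & Duchi (2015), Sharan et al. (2019) and Wu et al. (2026).

Several ingredients are borrowed. Our partition of the encoder's inputs adapts the density-restoring partitions of Göös et al. (2017) to real linear combinations of rows. The second-moment Fourier estimate is familiar from the study of random projections (Kaufman, 1968; Diaconis & Freedman, 1984). The limiting Gaussian problem is handled by the Hunt–Stein method for the triangular group (James & Stein, 1961; Bondar & Milnes, 1981; Hooper, 1982). Its pivot density appears in work on invariant prediction (Eaton & Sudderth, 1998). The new step is the reduction of an arbitrary bit string to that problem with exactly $B$ observations.

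Section 2 sets up the problem and the procedure. Section 3 states the theorems, Section 4 evaluates the constants, and Section 5 discusses their scope. Appendix A collects the lemmas and Appendix B contains the proofs.

## 2 METHODOLOGY

### 2.1 Summaries and deferred contrasts

For real $w\ge2$, put $\delta=2^{-w}$ and

$$\mathcal V_{d,w}=\{V\in\mathbb R^{d\times d}:\ V=V^{\mathsf T}\succeq\delta^2I_d,\ \ \max_jV_{jj}\le1\}.$$

Coordinates have standard deviation at most one, and unit contrasts have standard deviation at least $2^{-w}$. Thus $w$ is the fixed-point word length matched to the class.

The *location model* consists of independent $Z_1,\dots,Z_n\sim N(\theta,V)$ with $\theta\in[-1,1]^d$ and $V\in\mathcal V_{d,w}$. It is the estimating equation with score $\theta-Z$, whose sandwich covariance is $V$. A lower bound for this model applies to every larger class of estimating problems.

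An *$S$-bit procedure* has three measurable components:

- a random seed, independent of the data and not charged to memory;
- an encoder mapping the data and seed to a message with at most $2^S$ values;
- a decoder mapping the message, the seed and a rank-$q$ matrix $C\in\mathbb R^{q\times d}$ to a region $\mathcal R\subset\mathbb R^q$.

The contrast $C$ is *deferred*: it is deterministic, but the encoder does not see it. Every streaming algorithm with $S$ bits of state is such a procedure.

Fix $\zeta\in(0,1)$. A procedure is *valid* if $\mathbb P(C\theta\in\mathcal R)\ge1-\zeta$ for all $(\theta,V,C)$. Its *size* at $(\theta,V,C)$ is

$$\frac{n^{q/2}\,\mathbb E\operatorname{vol}(\mathcal R)}{\sqrt{\det(CVC^{\mathsf T})}}.$$

For $q=1$ this is expected length in standard errors. Let $v_q^*(S)$ be the infimum, over valid $S$-bit procedures, of the supremum of the size.

We define $s$ by

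$$S=d\{\tfrac12\log_2n+(1+s)w\}.\tag{2}$$

Unless stated otherwise, limits are taken with $q,B,\zeta$ fixed and

$$d\to\infty,\qquad w\to\infty,\qquad n/d\to\infty.\tag{3}$$

No relation between $d$ and $w$ is imposed.

### 2.2 Rounded replicas

In the location model, take $\bar\theta_n=\bar Z_n$ and

$$T_n^{(b)}=n^{-1/2}\sum_{t=1}^n(W_t^{(b)}-1)(Z_t-\bar Z_n),\qquad b=1,\dots,B,$$

with independent weights equiprobable on $\{0,2\}$. These are computed in one pass from $\sum_tZ_t$, $\sum_tW_t^{(b)}Z_t$ and $\sum_tW_t^{(b)}$. For a general estimating equation, use any estimator and replicas satisfying (1).

If any of $\bar\theta_n,T_n^{(1)},\dots,T_n^{(B)}$ has norm above $w\sqrt d$, store a failure symbol and report empty regions. Otherwise, round every coordinate of $\sqrt n\,\bar\theta_n$ and of each $T_n^{(b)}$ to a neighboring multiple of $h=\delta/w$, independently and without bias. Call the results $\sqrt n\,\tilde\theta$ and $\tilde T^{(b)}$.

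### 2.3 Confidence regions

Let $B\ge q$, and let $\chi_k$ denote the square root of a $\chi^2_k$ variable. Define $e_{q,B}=\prod_{i=1}^q\mathbb E\chi_{B-i+1}$ and

$$f_{q,B}(u)=\frac{e_{q,B}}{(2\pi)^{q/2}}\,(1+\|u\|^2)^{-(B-q+2)/2}\prod_{i=1}^{q-1}(1+u_1^2+\dots+u_i^2)^{-1}.\tag{4}$$

By Lemma A.1, this is a probability density on $\mathbb R^q$. It is positive, continuous and strictly decreasing along rays. Hence there is a unique $c_\zeta>0$ for which $\mathcal A=\{f_{q,B}\ge c_\zeta\}$ has probability $1-\zeta$. The boundary of $\mathcal A$ is null, and its volume is continuous in $\zeta$.

Let $L$ be the lower-triangular Cholesky factor of $\sum_b(C\tilde T^{(b)})(C\tilde T^{(b)})^{\mathsf T}$. The *rounded bootstrap* reports

$$\mathcal R=C\tilde\theta-n^{-1/2}L\mathcal A,\tag{5}$$

or the empty set if that matrix is singular. Put

$$v_{q,B}=e_{q,B}\operatorname{vol}(\mathcal A)\quad(B\ge q),\qquad v_{q,B}=\infty\quad(0\le B<q).$$

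For $q=1$, region (5) is the usual fixed-replica Student interval, and

$$v_{1,B}=2\,t_{B,1-\zeta/2}\,\frac{\mathbb E\chi_B}{\sqrt B}.\tag{6}$$

## 3 THEORETICAL RESULTS

**Lower bound.** The main result places no restriction on the encoder or the decoder.

**Theorem 3.1.** *In the location model under (3), let $B\ge0$ be an integer and suppose $\limsup s<B+1$. Then*

$$\liminf v_q^*(S)\ge v_{q,B}.$$

*This remains true if the encoder is also given $V$.*

The hard covariances have the form $M^{\mathsf T}M+\delta^2I_d$, and the hard contrasts lie almost in the kernel of $M$. Stack the sample mean on top of $M$. The proof splits the inputs producing each message into pieces. On each piece, some linear combinations of the rows are nearly determined, and the decoder has asymptotically no information in the remaining directions. Each determined combination costs about $dw$ bits. One is needed to locate the region, which leaves at most $B$ to estimate its scale.

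**Attainment.**

**Theorem 3.2.** *Let $B\ge q$. The rounded bootstrap is an $S_B$-bit procedure with*

$$S_B=d\{\tfrac12\log_2n+(B+1)(w+2\log_2w+3)\}.$$

*(a) In the location model under (3), its coverage tends to $1-\zeta$ and its size tends to $v_{q,B}$, uniformly in $(\theta,V,C)$.*

*(b) If also $\log n=o(w)$, the same limits hold for a one-pass implementation whose entire state between observations has $(1+o(1))(B+1)dw$ bits.*

*(c) There are numbers $\epsilon_w\to0$, depending only on $(q,B,\zeta,w)$, with the following property. Fix $d$, $w$, $C$, and any estimator and replicas satisfying (1) with $\theta_\star\in[-1,1]^d$ and $V\in\mathcal V_{d,w}$. As $n\to\infty$, all limit points of the coverage and size are within $\epsilon_w$ of $1-\zeta$ and $v_{q,B}$, respectively.*

Part (c) applies to the momentum, frozen and joint replicas of Anonymous (2027) under the conditions of that paper. Parts (a) and (b) match the lower bound.

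**Corollary 3.3.** *In the location model under (3), if $s$ converges to a point of $(B,B+1)$ for an integer $B\ge0$, then*

$$v_q^*(S)\longrightarrow v_{q,B}.$$

*If $\log n=o(w)$, the limit is unchanged when only one-pass algorithms with $S$ bits of state are allowed. If $\log d=o(w)$, it is unchanged when $\mathcal V_{d,w}$ is replaced by $\{V:4^{-w}I_d\preceq V\preceq I_d\}$.*

**Several contrasts.** The $F$ region of Lam (2022) and Anonymous (2027) is obtained from (5) by replacing $\mathcal A$ with the centered ball of the same probability.

**Proposition 3.4.** *For $2\le q\le B$, that ball has strictly larger volume than $\mathcal A$. Hence, in the setting of Theorem 3.2(a), the limiting size of the $F$ region exceeds $v_{q,B}$.*

Unlike the ellipsoid, region (5) depends on the order of the contrasts. Any order fixed independently of the data attains the minimax size.

**Other decisions.** Let $\mathbb G$ be the group of lower-triangular $q\times q$ matrices with positive diagonal. For $g\in\mathbb G$, let $\phi_g$ be the density of $N(0,gg^{\mathsf T})$. In the next two statements the encoder receives $V$ itself, and there is no mean to store.

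**Theorem 3.5.** *Let $d,w\to\infty$ with $\limsup S/(dw)<B+1$. Fix finitely many continuous $[0,1]$-valued functions $\rho_t$ on the positive-definite $q\times q$ matrices, and a compactly supported probability measure $\Pi$ on $\mathbb G$. Suppose $\hat t$ is chosen from an $S$-bit summary of $V$, the seed and $C$. Then*

$$\limsup\ \inf_{V\in\mathcal V_{d,w},\,C}\mathbb E\rho_{\hat t}(CVC^{\mathsf T})\le\int\max_t\left\{\int\rho_t(gg^{\mathsf T})\prod_{b=1}^B\phi_g(y_b)\,\Pi(dg)\right\}dy.$$

The right side is the Bayes payoff from $B$ exact Gaussian replicas.

**Corollary 3.6.** *Fix $\epsilon\in(0,1)$. Let $d,w\to\infty$ with $S/(dw)$ converging to a point of $(B,B+1)$. Consider estimating $a^{\mathsf T}Va$ within a factor $1\pm\epsilon$ from an $S$-bit summary of $V$. The best success probability that can be guaranteed for every $V\in\mathcal V_{d,w}$ and every fixed $a\ne0$ converges to*

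$$\sup_{c>0}\mathbb P(1-\epsilon\le c\chi_B^2\le1+\epsilon),$$

*which is zero for $B=0$.*

## 4 NUMERICAL VALUES

Table 1 evaluates (6). By Corollary 3.3, its entries are limits for the best possible procedure at each memory level.

**Table 1:** Limiting minimax length of a 95% interval, divided by the length with $V$ known.

| $B=\lfloor s\rfloor$ | 0 | 1 | 2 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| Length ratio | $\infty$ | 5.17 | 1.95 | 1.50 | 1.25 | 1.11 | 1.05 |

With $z$ the standard normal $(1-\zeta/2)$-quantile, the ratio is $1+z^2/(4B)+O(B^{-2})$. The choice $B=20$ in the experiments of Anonymous (2027) corresponds to an excess length of about 5%.

## 5 CONCLUDING REMARKS

For deferred contrasts and unstructured covariances, in the limit (3), both the Student inflation and the condition $B\ge q$ are consequences of the memory budget. Replicas are an optimal summary. The one available improvement in worst-case size is to decode several contrasts by (5).

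The statements are minimax and asymptotic, and no convergence rate is proved. They do not rule out better procedures for contrasts known in advance, structured covariances, fixed dimension, or a fixed range of scales. The lower bound always applies to working memory, but we match it in working memory only when $\log n=o(w)$. Otherwise the matching statement concerns the retained summary. The exact tradeoff for bounded $w$ is not determined here.

## A THEORY SUPPLEMENT

### A.1 The Gaussian replica problem

For a compactly supported prior $\Pi$ on $\mathbb G$ and $\lambda>0$, define

$$\Gamma_B(\Pi,\lambda)=\iint\left(\int\Big\{\phi_g(z)-\frac\lambda{\det g}\Big\}\prod_{b=1}^B\phi_g(y_b)\,\Pi(dg)\right)_+dz\,dy.$$

This is the largest Bayes value of coverage minus $\lambda$ times size, over regions based on $B$ replicas. It is nonincreasing in $\lambda$. Integrating out a replica shows that it is nondecreasing in $B$.

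**Lemma A.1.** *(a) Let $B\ge q$, let $\xi_0,\dots,\xi_B$ be independent $N(0,I_q)$ vectors, and let $L_0$ be the Cholesky factor of $\sum_{b\ge1}\xi_b\xi_b^{\mathsf T}$. Then $\mathbb E\det L_0=e_{q,B}$, and $L_0^{-1}\xi_0$ has density $f_{q,B}$.*

*(b) If $B\ge q$, then $\inf_\Pi\Gamma_B(\Pi,\lambda)\le\int(f_{q,B}-\lambda e_{q,B})_+$.*

*(c) If $B<q$, then $\inf_\Pi\Gamma_B(\Pi,\lambda)=0$.*

### A.2 A hard prior

Fix $\Pi$ and an integer $r$. Under a base law $\mathbb P_0$, with expectation $\mathbb E_0$, let $M\in\mathbb R^{r\times d}$ have independent entries uniform on $[-1/(2\sqrt r),1/(2\sqrt r)]$. Independently, let $H\in\mathbb R^{d\times q}$ have independent $N(0,1/d)$ entries. Set

$$V=M^{\mathsf T}M+\delta^2I_d,\qquad C=\frac{H^{\mathsf T}}{\delta\sqrt r},\qquad Y=\frac{MH}\delta.$$

Then $V\in\mathcal V_{d,w}$, the matrix $C$ has rank $q$ almost surely, and

$$\Sigma:=CVC^{\mathsf T}=(Y^{\mathsf T}Y+H^{\mathsf T}H)/r.$$

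For $y\in\mathbb R^{r\times q}$ with rows $y_i$, write $h_g(y)=\prod_{i\le r}\phi_g(y_i)$. Also put

$$\mathcal M=\{\|12rMM^{\mathsf T}/d-I_r\|\le d^{-1/4}\},\qquad k_0=(6r\delta^2/\pi)^{rq/2}.$$

Let $\mathbb Q$ be the probability law proportional to

$$k_0^{-1}\,\mathbf 1_{\mathcal M}\,h_g(Y)\,\Pi(dg)\,\mathbb P_0(dM,dH).\tag{7}$$

Below, $o(1)$ refers to the main limit with $r$ fixed. The symbol $o_r(1)$ denotes a quantity whose absolute limit superior tends to zero as $r\to\infty$.

**Lemma A.2.** *Let $d,w\to\infty$.*

*(a) Under $\mathbb P_0$, the conditional density of $Y$ given $M$ is at most $(1+o(1))k_0$, uniformly on $\mathcal M$.*

*(b) The measure (7) has mass $1+o(1)$.*

*(c) For each $\epsilon>0$, $\mathbb Q(\|\Sigma-gg^{\mathsf T}\|>\epsilon)=o_r(1)$.*

### A.3 Tools for arbitrary summaries

Index the coordinates of $\mathbb R^p$ from zero, with first basis vector $e_0$. Let $P_U$ be the orthogonal projection onto a subspace $U$, applied columnwise to matrices. Inner products of matrices are Frobenius products.

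**Lemma A.3.** *Fix $p,q,c$, and let $n\ge1$. Let $N\in\mathbb R^{p\times d}$ have i.i.d. columns. Suppose that, after its zeroth coordinate is divided by $\sqrt n$, each column has norm and density at most $c$. Let $H$ be as above and independent of $N$.*

*Given at most $2^S$ disjoint events determined by $N$, one can discard total probability at most $2^{-d}$ and split what remains of them into finitely many events $F$ determined by $N$. Each $F$ has a subspace $U\subset\mathbb R^p$ such that*

$$w\dim U+\log_2\max\{1,\sqrt n\,\|P_Ue_0\|\}\le\frac Sd+c'\Big(\log w+\frac wd\Big),\tag{8}$$

*where $c'$ depends only on $p,q,c$, and*

$$\mathbb E\left|\mathbb E\big(e^{i\langle\Omega,NH\rangle/\delta}\mid F,H\big)\right|\le2\delta^{pq+1}\quad\text{whenever }\|P_{U^\perp}\Omega\|_{\rm F}\ge\sqrt q/w.\tag{9}$$

For $y\in\mathbb R^{p\times q}$, write $y=y_U+y_\perp$ with $y_U=P_Uy$. For an integrable function $\Psi$, let

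$$\Psi_U(y_U)=\int\Psi(y_U+y_\perp)\,dy_\perp.$$

Let $\varphi$ be the standard normal density on $(U^\perp)^q$.

**Lemma A.4.** *For a real Schwartz function $\Psi$ on $\mathbb R^{p\times q}$ and a pair $(F,U)$ satisfying (9), there is a decomposition*

$$\Psi(y)=\Psi_U(y_U)\varphi(y_\perp)+\Psi^{\rm lo}(y)+\Psi^{\rm hi}(y)$$

*into real functions such that*

$$\|\Psi^{\rm lo}\|_1\le\frac{c_\Psi}w,\qquad\mathbb E\sup_{y_0}\left|\mathbb E\big\{\Psi^{\rm hi}(NH/\delta-y_0)\mid F,H\big\}\right|\le c_\Psi\,\delta^{pq+1}.$$

*The constant $c_\Psi$ depends only on $\Psi$.*

## B PROOFS

**Proof of Lemma A.1.**

*Step 1: the pivot.* By Bartlett's decomposition, $L_0$ has independent entries, with $(L_0)_{ii}\sim\chi_{B-i+1}$ and standard normal entries below the diagonal. This gives $\mathbb E\det L_0=e_{q,B}$.

The pivot has density $\mathbb E\{\phi_I(L_0u)\det L_0\}$, which factors over the rows of $L_0$. Put $a_i=1+\sum_{j\le i}u_j^2$, with $a_0=1$. Integrate the off-diagonal entries and use

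$$\mathbb E(\chi_ke^{-t\chi_k^2/2})=(1+t)^{-(k+1)/2}\,\mathbb E\chi_k.$$

Row $i$ then contributes

$$(2\pi a_{i-1})^{-1/2}\,(a_i/a_{i-1})^{-(B-i+2)/2}\,\mathbb E\chi_{B-i+1}.$$

The product of these factors is (4).

*Step 2: the case $B\ge q$.* Let $\nu$ be right Haar measure on $\mathbb G$. This group is solvable, hence amenable. It therefore has compact sets $K_j$ of positive measure with $\nu(K_jg\,\triangle\,K_j)/\nu(K_j)\to0$ for every $g$ (Greenleaf, 1969; Bondar & Milnes, 1981). Let $\Pi_j$ be $\nu$ restricted to $K_j$ and normalized.

The optimal region depends on the replicas only through the Cholesky factor $L=gL_0$. By right invariance, the joint law of $(L,L_0)$ is

$$\nu(K_j)^{-1}\,\mathbf 1_{K_j}(LL_0^{-1})\,\nu(dL)\,\mathbb P(dL_0).$$

Substitute $z=Lu$, and increase the payoff by charging for volume only when $\|u\|\le R$. With

$$D(L_0,u)=\det L_0\,\{\phi_I(L_0u)-\lambda\mathbf 1(\|u\|\le R)\},$$

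we obtain

$$\begin{aligned}\Gamma_B(\Pi_j,\lambda)&\le\frac1{\nu(K_j)}\iint\Big(\mathbb E\{\mathbf 1_{K_j}(LL_0^{-1})D(L_0,u)\}\Big)_+du\,\nu(dL)\\&\le\int\{\mathbb ED(L_0,u)\}_+\,du+\mathbb E\left[\frac{\nu(K_jL_0\,\triangle\,K_j)}{\nu(K_j)}\int|D(L_0,u)|\,du\right].\end{aligned}$$

The last term tends to zero by dominated convergence. Also $\mathbb ED(L_0,u)=f_{q,B}(u)-\lambda e_{q,B}\mathbf 1(\|u\|\le R)$. Letting $R\to\infty$ proves (b).

*Step 3: the case $B<q$.* Take

$$g=\begin{pmatrix}I_{q-1}&0\\\beta^{\mathsf T}&\sigma\end{pmatrix},\qquad\beta\sim N(0,I_{q-1}),$$

so that $\det g=\sigma$. Let $\mathbf X\in\mathbb R^{B\times(q-1)}$ hold the first $q-1$ coordinates of the replicas. Given $\mathbf X$, their last coordinates have law $N(0,\mathbf X\mathbf X^{\mathsf T}+\sigma^2I_B)$. Since $B\le q-1$, the matrix $\mathbf X\mathbf X^{\mathsf T}$ is almost surely nonsingular. The law of the replicas therefore converges in total variation as $\sigma\to0$. This is trivial when $B=0$.

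Given $\epsilon>0$, condition $\beta$ on a large ball and choose $\sigma_0$ small. Then all replica laws with $\sigma\le\sigma_0$ are within $\epsilon$ of one fixed law. Let $\sigma$ be uniform on $\{2^{-j}\sigma_0:1\le j\le J\}$. The resulting prior $\Pi$ has compact support.

Because $\phi_g\le1/\sigma$, a region of volume $v$ has payoff at most $\eta(v/\sigma)$, where $\eta(x)=\min(1,x)\mathbf 1(x\le1/\lambda)$. Moreover, $c_\lambda=\sup_{x\ge0}\sum_{j\ge1}\eta(2^jx)$ is finite. Hence $\Gamma_B(\Pi,\lambda)\le\epsilon+c_\lambda/J$, which proves (c). □

**Proof of Lemma A.2.** Given $M$, the columns of $Y$ are independent and centered normal, with covariance $MM^{\mathsf T}/(d\delta^2)$. Their joint density $k_M$ is largest at zero. On $\mathcal M$, we have $k_M(y)/k_0\to1$ uniformly for bounded $y$. This proves (a).

The entries of $M$ have variance $1/(12r)$, so Chebyshev's inequality gives $\mathbb P_0(\mathcal M)\to1$. Dominated convergence now proves (b). It also shows that the $\mathbb Q$-law of $(g,Y)$ tends to $\Pi(dg)h_g(y)\,dy$.

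The density in (7) does not change the conditional law of $H$ given $(M,Y)$. Under that law,

$$H=\delta M^{\mathsf T}(MM^{\mathsf T})^{-1}Y+P_{\ker M}H',$$

where $H'$ is an independent matrix with the base law of $H$. Thus $H^{\mathsf T}H\to I_q$ in $\mathbb Q$-probability. It follows that $(g,\Sigma)$ converges in law to $(g,(Y^{\mathsf T}Y+I_q)/r)$, where the rows of $Y$ are conditionally i.i.d. $N(0,gg^{\mathsf T})$. The law of large numbers in $r$ gives (c). □

**Proof of Lemma A.3.** Put

$$\tau=\delta^{2pq+2},\qquad\Lambda=2^w/w,\qquad\ell=\sqrt{2d\log(1/\tau)}.$$

*Step 1: construction.* Let $F_0$ be the unassigned part of one of the given events, and suppose $\mathbb P(F_0)\ge2^{-S-d}$. Given $F_j$ and vectors $\omega_1,\dots,\omega_j$, look for $\omega\in\mathbb R^p$ and $x\in\mathbb R^d$ with

$$\operatorname{dist}\{\omega,\operatorname{span}(\omega_1,\dots,\omega_j)\}\ge\Lambda,\qquad\mathbb P(\|N^{\mathsf T}\omega-x\|\le\ell\mid F_j)\ge\tau.$$

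If they exist, set $\omega_{j+1}=\omega$ and $F_{j+1}=F_j\cap\{\|N^{\mathsf T}\omega-x\|\le\ell\}$.

The chosen vectors are linearly independent, so this stops after $k\le p$ steps. Take $F=F_k$ and $U=\operatorname{span}(\omega_1,\dots,\omega_k)$. Then

$$\mathbb P(F)\ge\tau^p\,2^{-S-d}.\tag{10}$$

Remove $F$ and start again. By (10), only finitely many pieces are produced. The remainders have total probability at most $2^S\cdot2^{-S-d}=2^{-d}$.

*Step 2: Fourier decay.* Let $N,N'$ be independent with the conditional law given $F$. Integrating the Gaussian matrix $H$ gives

$$\mathbb E\left|\mathbb E\big(e^{i\langle\Omega,NH\rangle/\delta}\mid F,H\big)\right|^2=\mathbb E\exp\left\{-\frac{\|(N-N')^{\mathsf T}\Omega\|_{\rm F}^2}{2d\delta^2}\right\}.$$

Under the condition in (9), some column $\omega$ of $\Omega/\delta$ is at distance at least $\Lambda$ from $U$. Since the construction stopped, the event $\|(N-N')^{\mathsf T}\omega\|\le\ell$ has probability at most $\tau$ given $N'$. Outside this event, the exponential is at most $e^{-\ell^2/(2d)}=\tau$. The display is therefore at most $2\tau$, which proves (9).

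*Step 3: the cost of the subspace.* Inequality (8) is trivial for $k=0$. Otherwise let $O=(\omega_1,\dots,\omega_k)$ and $D=\operatorname{diag}(\sqrt n,1,\dots,1)$.

Every orthogonal marginal of a column of $D^{-1}N$ has density at most some $c_1=c_1(p,c)$. Hence each column of $O^{\mathsf T}N$ has density at most $c_1/J$, where

$$\begin{aligned}J=\det(O^{\mathsf T}D^2O)^{1/2}&=\det(O^{\mathsf T}O)^{1/2}\{1+(n-1)\|P_Ue_0\|^2\}^{1/2}\\&\ge\Lambda^k\max\{1,\sqrt n\,\|P_Ue_0\|\}.\end{aligned}$$

The equality is the matrix determinant lemma, and the inequality uses Gram–Schmidt.

On $F$, each of the $k$ rows of $O^{\mathsf T}N$ lies in a ball of radius $\ell$ in $\mathbb R^d$. Such a ball has volume at most $(2\pi e\ell^2/d)^{d/2}$. Independence of the columns gives

$$\mathbb P(F)\le(c_1/J)^d\{4\pi e\log(1/\tau)\}^{kd/2}.$$

Comparison with (10) yields $\log_2J\le S/d+O(\log w+w/d)$. Since $\log_2\Lambda=w-\log_2w$, this proves (8). □

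**Proof of Lemma A.4.** If $U=\mathbb R^p$, take both remainders to be zero. Otherwise put $\psi=\Psi-\Psi_U\varphi$. Its integral over $y_\perp$ vanishes for each $y_U$. Its Fourier transform is

$$\hat\psi(\Omega)=\hat\Psi(\Omega)-\hat\Psi(\Omega_U)\,e^{-\|\Omega_\perp\|_{\rm F}^2/2}.$$

Since $\Psi$ is Schwartz, both $\|\hat\psi\|_1$ and $\int\|y_\perp\|_{\rm F}|\psi(y)|\,dy$ are bounded uniformly in $U$.

For each possible dimension of $(U^\perp)^q$, fix a real radial Schwartz function $\kappa$ with $0\le\hat\kappa\le1$ and $\hat\kappa=1$ on the ball of radius $\sqrt q$. Define $\kappa_w$ by $\hat\kappa_w(\Omega_\perp)=\hat\kappa(w\Omega_\perp)$. Let $\Psi^{\rm lo}$ be the convolution of $\psi$ with $\kappa_w$ in $y_\perp$, and let $\Psi^{\rm hi}=\psi-\Psi^{\rm lo}$.

The vanishing integral gives

$$\Psi^{\rm lo}(y)=\int\psi(y_U+v)\{\kappa_w(y_\perp-v)-\kappa_w(y_\perp)\}\,dv.$$

The expression in braces has $L^1$ norm at most $\|v\|_{\rm F}\|\nabla\kappa\|_1/w$. This proves the first bound.

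The Fourier transform of $\Psi^{\rm hi}$ is dominated by $|\hat\psi|$ and vanishes when $\|\Omega_\perp\|_{\rm F}\le\sqrt q/w$. A shift by $y_0$ changes it only by a factor of modulus one. Fourier inversion and (9) prove the second bound. □

**Proof of Theorem 3.1.** Consider valid procedures whose worst-case sizes $v$ converge along a subsequence to a finite $v_\infty$. We prove, for every $\lambda>0$ and every compactly supported $\Pi$, that

$$1-\zeta-\lambda v_\infty\le\Gamma_B(\Pi,\lambda).\tag{11}$$

*Step 1: a bounded payoff.* Draw $(g,M,H)$ from $\mathbb Q$. Independently, draw $\mu=\sqrt n\,\theta$ from the density

$$p_n(x)=\prod_{j=1}^dn^{-1/2}\cos^2\!\Big(\frac{\pi x_j}{2\sqrt n}\Big),\qquad x\in[-\sqrt n,\sqrt n]^d.$$

Write $X=\sqrt n\,\bar Z_n=\mu+\varepsilon$, where $\varepsilon\sim N(0,V)$. The residuals $Z_t-\bar Z_n$ can be generated from $V$ and standard normal variables independent of everything else. Add those variables to the seed. The message is then a function of $(X,M)$ and the seed, even if the encoder knows $V$.

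Fix $\epsilon>0$ and set

$$\Xi=\mathbf 1(C\mu\in\sqrt n\,\mathcal R)-(1+\epsilon)\lambda\,\frac{\operatorname{vol}(\sqrt n\,\mathcal R)}{\sqrt{\det\Sigma}}.$$

Validity gives $\mathbb E\Xi\ge1-\zeta-(1+\epsilon)\lambda v$.

Let $v_0=\max_{\operatorname{supp}\Pi}\det g/\lambda$. Define $\mathcal R'=\sqrt n\,\mathcal R$ if this set has volume at most $v_0$, and $\mathcal R'=\varnothing$ otherwise. Put

$$\Xi'=\mathbf 1(C\mu\in\mathcal R')-\lambda\operatorname{vol}(\mathcal R')/\det g.$$

Then $|\Xi'|$ is bounded by a constant depending only on $\Pi$. We always have $\Xi\le1$, and $\Xi\le\Xi'$ whenever $\sqrt{\det\Sigma}\le(1+\epsilon)\det g$. Lemma A.2(c) therefore gives

$$1-\zeta-(1+\epsilon)\lambda v\le\mathbb E\Xi'+o_r(1).\tag{12}$$

*Step 2: separating the estimate from its error.* Direct integration gives $\|\varepsilon^{\mathsf T}\nabla\sqrt{p_n}\|_2=\pi\|\varepsilon\|/(2\sqrt n)$. This bounds $\|\sqrt{p_n(\cdot-\varepsilon)}-\sqrt{p_n}\|_2$, and hence the total variation distance between the two densities. Also $\mathbb E\|\varepsilon\|\le\sqrt d$.

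At a total variation cost $O(\sqrt{d/n})$, we may thus let $X$ have density $p_n$, independently of $(g,M,H,\varepsilon)$, and put $\mu=X-\varepsilon$. Now $C\varepsilon$ is conditionally $N(0,\Sigma)$ given $(g,M,H,X)$. By Lemma A.2(c), replacing this law by $N(0,gg^{\mathsf T})$ changes $\mathbb E\Xi'$ by $o_r(1)$.

Extend $\mathbb P_0$ to include the independent vector $X$. Put $p=r+1$ and

$$N=\begin{pmatrix}X^{\mathsf T}/\sqrt r\\M\end{pmatrix},\qquad\text{so that}\qquad\frac{NH}\delta=\begin{pmatrix}(CX)^{\mathsf T}\\Y\end{pmatrix}.$$

Under $\mathbb P_0$, the matrix $N$ satisfies the hypotheses of Lemma A.3, with $c$ depending only on $r$.

For $R>0$, define a Schwartz function on $\mathbb R^{p\times q}$, with zeroth row $z$ and remaining rows $y$, by

$$\Psi^R(z,y)=\int\Big\{\phi_g(z)-\frac\lambda{\det g}\,e^{-\|z\|^2/R}\Big\}h_g(y)\,\Pi(dg).$$

The exponential factor only reduces the volume penalty. By Lemma A.2(b),

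$$\mathbb E\Xi'\le k_0^{-1}\,\mathbb E_0\Big[\mathbf 1_{\mathcal M}\int_{\mathcal R'}\Psi^R(CX-t,Y)\,dt\Big]+o_r(1),\tag{13}$$

where the error does not depend on $R$.

*Step 3: reducing the message to a subspace.* Fix the seed. All bounds in this step are uniform in its value. Apply Lemma A.3 to the partition of $\mathcal M$ by messages.

On a piece $(F,U)$, the region $\mathcal R'$ depends only on $H$. Decompose $\Psi^R$ by Lemma A.4. The high-frequency part contributes at most

$$\mathbb P_0(F)\,k_0^{-1}v_0\,c_{\Psi^R}\,\delta^{pq+1}=o(1)\,\mathbb P_0(F)$$

to (13), because $k_0$ is a constant multiple of $\delta^{rq}$.

Let $\Phi$ be the sum of the other two parts. Pointwise,

$$\int_{\mathcal R'}\Phi(CX-t,Y)\,dt\le\int\Phi_+(z,Y)\,dz.$$

Integrate over $H$ given $N$ and use Lemma A.2(a). The contribution of $\Phi$ is at most $(1+o(1))\,\mathbb P_0(F)\|\Phi_+\|_1$. Moreover,

$$\|\Phi_+\|_1\le I_R(U)+c_{\Psi^R}/w,\qquad\text{where }I_R(U):=\int(\Psi^R_U)_+.$$

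The same pointwise argument bounds the contribution of the discarded event by $(1+o(1))2^{-d}\|\Psi^R\|_1$.

For some $\epsilon_0>0$, eventually $S/d\le\frac12\log_2n+(B+2-\epsilon_0)w$. By (8), every piece then satisfies

$$\dim U\le B+1\qquad\text{or}\qquad\|P_Ue_0\|\le2^{-\epsilon_0w/2}.$$

All limit points of these subspaces lie in the compact set

$$\mathcal U=\{U:\dim U\le B+1\}\cup\{U:U\perp e_0\}.$$

The function $I_R$ is continuous on each Grassmannian, because rotations act continuously on $L^1$. Hence the first term on the right of (13) has limit superior at most $\max_{\mathcal U}I_R$.

*Step 4: evaluating the subspaces.* If $U\perp e_0$, the integral defining $\Psi^R_U$ includes integration over all $z$. That integration produces the factor $1-\lambda(\pi R)^{q/2}/\det g$. For large $R$ it is negative on the support of $\Pi$, so $I_R(U)=0$.

Every other $U\in\mathcal U$ has the form $U_0\oplus\operatorname{span}(e_0+a)$. Here $U_0=U\cap e_0^\perp$ has dimension $j\le B$, and $a\in e_0^\perp$ is orthogonal to $U_0$. The number $I_R(U)$ is the positive mass of the image of the signed measure $\Psi^R$ under

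$$(z,y)\longmapsto(u,y_{U_0}),\qquad u=z+y^{\mathsf T}a.$$

Under $h_g$, the coordinates of $y_{U_0}$ in an orthonormal basis are $j$ independent $N(0,gg^{\mathsf T})$ vectors. They are independent of $y^{\mathsf T}a\sim N(0,\|a\|^2gg^{\mathsf T})$. With $\sigma=(1+\|a\|^2)^{1/2}$ and $\xi\sim N(0,I_q)$, the image therefore has density

$$\int\Big\{\phi_{\sigma g}(u)-\frac\lambda{\det g}\,\mathbb Ee^{-\|u-\|a\|g\xi\|^2/R}\Big\}\prod_{i\le j}\phi_g(y_i)\,\Pi(dg).$$

Dominated convergence and the substitution $u=\sigma z$ give

$$\lim_{R\to\infty}I_R(U)=\Gamma_j(\Pi,\lambda\sigma^q)\le\Gamma_B(\Pi,\lambda).$$

The continuous functions $I_R$ decrease in $R$. For any $\gamma>\Gamma_B(\Pi,\lambda)$, the compact sets $\{U\in\mathcal U:I_R(U)\ge\gamma\}$ decrease to the empty set, so one of them is empty. Thus $\lim_R\max_{\mathcal U}I_R\le\Gamma_B(\Pi,\lambda)$.

*Step 5: conclusion.* Combine (12), (13) and Steps 3 and 4. Take the limit (3), then $R\to\infty$, then $r\to\infty$, and finally $\epsilon\downarrow0$. This proves (11).

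If $B\ge q$, choose $\lambda=c_\zeta/e_{q,B}$. Lemma A.1(b) gives

$$1-\zeta-\lambda v_\infty\le\int(f_{q,B}-c_\zeta)_+=1-\zeta-\lambda v_{q,B},$$

so $v_\infty\ge v_{q,B}$. If $B<q$, Lemma A.1(c) gives $v_\infty\ge(1-\zeta)/\lambda$ for every $\lambda>0$. No finite limit is then possible. □

**Proof of Theorem 3.2.**

*Step 1: counting messages.* A vector of norm at most $a\sqrt d$ is rounded to a grid point whose surrounding cube lies in the ball of radius $(a+3h/2)\sqrt d$. The number of such points is at most $\{\sqrt{2\pi e}\,(a/h+3/2)\}^d$. For $a/h\ge2$, this is at most $(8a/h)^d-1$. Take $a=w\sqrt n$ for the estimate and $a=w$ for each replica. Including the failure symbol, there are at most $2^{S_B}$ messages.

*Step 2: a convergence criterion.* Consider any sequence of problems with $w\to\infty$. Let $g$ be the Cholesky factor of $CVC^{\mathsf T}$. Standardize the root-$n$ error and the replicas by applying $g^{-1}C$. Suppose that:

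1. the standardized vectors converge jointly to independent $N(0,I_q)$ vectors;
2. the failure probability tends to zero;
3. the standardized replicas, restricted to the event of no failure, have bounded moments of order $q+1$.

Since $V\succeq\delta^2I_d$, we have $\|g^{-1}C\|\le1/\delta$. The coordinate rounding errors are conditionally independent and centered, with range $\delta/w$. By Hoeffding's inequality, the standardized rounding errors are $O(1/w)$ in every $L^k$. Conditions 1 and 3 therefore persist after rounding.

The Cholesky factor of the standardized replicas is $g^{-1}L$. By Lemma A.1(a) and continuous mapping, the pivot $\sqrt n\,L^{-1}C(\tilde\theta-\theta)$ converges in law to density $f_{q,B}$. The coverage thus tends to $1-\zeta$.

In the absence of failure, the normalized volume is $\operatorname{vol}(\mathcal A)\det(g^{-1}L)$. The determinant is at most $(\sum_b\|g^{-1}C\tilde T^{(b)}\|^2)^{q/2}$, so condition 3 gives uniform integrability. The size tends to $v_{q,B}$.

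*Step 3: part (a).* Given the weights, the standardized vectors are jointly Gaussian with covariance $\Gamma\otimes I_q$. Here $\Gamma$ is the Gram matrix of $n^{-1/2}\mathbf 1$ and the vectors $n^{-1/2}(W^{(b)}-\bar W^{(b)}\mathbf 1)$. Its diagonal is at most one, and it tends to $I_{B+1}$ in probability. This gives conditions 1 and 3.

Markov's inequality and $\operatorname{tr}V\le d$ bound the failure probability by $(B+2)/w^2$. Step 2 applies to every sequence $(\theta,V,C)$, which proves uniform convergence.

*Step 4: part (b).* Eventually $n\ge d$. Declare failure also if any coordinate of any observation exceeds $wn$ in absolute value. This has probability at most $2nd/(wn)^2\le2/w^2$.

Otherwise, round incoming coordinates to multiples of $\delta/(wn)$ and keep the running sums exactly. The state has $(B+1)d\{w+O(\log(nw))\}$ bits. The root-$n$ error and each replica change in norm by at most $2\sqrt{nd}\,\delta/(wn)\le2\delta/w$. After standardization the change is at most $2/w$, so Step 2 still applies.

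*Step 5: part (c).* If (c) failed, there would be problems with $w\to\infty$ whose coverage or size stayed a fixed distance from the stated value for arbitrarily large $n$.

For each such problem, (1) gives three facts for all large $n$. The standardized law is within $1/w$ of its limit in bounded-Lipschitz distance. The failure probability is at most $(B+2)/w^2$. The moments in condition 3 exceed their Gaussian values by at most one. The last fact follows from the portmanteau theorem, because

$$x\longmapsto\|g^{-1}Cx\|^{q+1}\,\mathbf 1(\|x\|\le w\sqrt d)$$

is bounded and upper semicontinuous. Choosing such values of $n$ contradicts Step 2. □

**Proof of Corollary 3.3.** Theorem 3.1 gives the lower bound, and completes the case $B<q$. For $B\ge q$, eventually $S_B\le S$. Run the rounded bootstrap at an error level $\zeta'<\zeta$. By Theorem 3.2(a), it is eventually valid. Letting $\zeta'\uparrow\zeta$ gives the upper bound. Theorem 3.2(b) gives the one-pass statement in the same way.

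The spectral class is contained in $\mathcal V_{d,w}$, so it inherits the upper bound. For its lower bound, put $w'=w-\frac12\log_2d$. If $V\in\mathcal V_{d,w'}$, then $V/d$ belongs to the spectral class. An encoder that knows $V$ can turn $nd$ observations from $N(\theta,V)$ into $n$ observations from $N(\theta,V/d)$, by keeping the mean and simulating the residuals. This preserves coverage and size. Apply Theorem 3.1 with $(nd,w')$ in place of $(n,w)$. The parameter in (2) becomes $sw/w'$, which has the same limit as $s$. □

**Proof of Proposition 3.4.** Let $\mathcal D$ be the centered ball of probability $1-\zeta$. Since $\mathcal D$ and $\mathcal A$ have equal probability,

$$c_\zeta\{\operatorname{vol}(\mathcal D)-\operatorname{vol}(\mathcal A)\}=\int_{\mathcal D\triangle\mathcal A}|f_{q,B}-c_\zeta|.$$

At every positive radius, (4) is strictly larger on the last coordinate axis than on the first. Hence $\mathcal A$ differs from every centered ball on a set of positive measure, and the integral is positive. The proof of Theorem 3.2 applies with $\mathcal D$ in place of $\mathcal A$ and gives limiting size $e_{q,B}\operatorname{vol}(\mathcal D)$. □

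**Proof of Theorem 3.5.** The worst-case payoff is at most its average under $\mathbb Q$. Define the Schwartz functions

$$\Psi_t(y)=\int\rho_t(gg^{\mathsf T})\,h_g(y)\,\Pi(dg).$$

By Lemma A.2 and continuity of the finitely many $\rho_t$, that average equals

$$k_0^{-1}\,\mathbb E_0\{\mathbf 1_{\mathcal M}\Psi_{\hat t}(Y)\}+o_r(1).$$

Fix the seed, and apply Lemma A.3 with $N=M$, $p=r$ and $n=1$. By (8), eventually every piece has $\dim U\le B$. The discarded event contributes $o(1)$ by Lemma A.2(a).

On a piece, $\hat t$ depends only on $H$. By Lemma A.4, the high-frequency parts of all the $\Psi_t$ together contribute $O(\delta)\,\mathbb P_0(F)$. The remaining parts are bounded pointwise by

$$\max_t(\Psi_t)_U(y_U)\,\varphi(y_\perp)+\sum_t|\Psi_t^{\rm lo}(y)|.$$

By Lemma A.2(a), they contribute at most $\mathbb P_0(F)\{\int\max_t(\Psi_t)_U+o(1)\}$.

The density $h_g$ is invariant under rotations of the row index. The last integral is therefore the Bayes payoff from $\dim U$ replicas, which is at most the Bayes payoff from $B$ replicas. Sum over the pieces and let $r\to\infty$. □

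**Proof of Corollary 3.6.** For attainment, store $B$ independent $N(0,V)$ vectors, rounded as in Section 2.2, and report $c\sum_b(a^{\mathsf T}\tilde T^{(b)})^2$. Steps 1 and 2 of the proof of Theorem 3.2 give the bit count and the limit law $c\chi_B^2$ for the ratio of this estimate to $a^{\mathsf T}Va$.

For the converse, put $x=\log(a^{\mathsf T}Va)$. Success means that $x$ lies in an interval of length $\ell=\log\{(1+\epsilon)/(1-\epsilon)\}$ determined by the estimate.

Fix $T,\eta>0$. Choose finitely many continuous $[0,1]$-valued functions of $x$ with two properties. The indicator of every interval of length $\ell$ lies below one of them. Each of them vanishes on $[-T,T]$ outside some interval of length $\ell+\eta$. Trapezoids on a fine grid suffice, together with one function that is zero on $[-T,T]$ and one outside $[-T-1,T+1]$.

Apply Theorem 3.5 with $x$ uniform on $[-T,T]$. For $B=0$, the Bayes payoff is at most $(\ell+\eta)/(2T)$. For $B\ge1$, the Bayes rule depends only on $x'=\log\sum_by_b^2=x+\log\chi_B^2$. Integrating first over $x$ and then over $x'\in[-T,T]$ bounds its payoff by

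$$\sup_{|I|=\ell+\eta}\mathbb P(\log\chi_B^2\in I)+\mathbb P(|x'|>T),$$

where the supremum is over intervals. Let $T\to\infty$ and then $\eta\downarrow0$. Since $\log\chi_B^2$ has a bounded density, the limit is the stated probability. □
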